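\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}

\title{Natural gradient Langevin dynamics samples the whole posterior\\ if the loss is convex at the true parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic natural gradient methods can approximate a Bayesian posterior close to a local minimum. We ask when they sample the whole posterior, in polynomial time and from a random initialisation. We prove that in a well-specified model it is enough to inspect the Hessian of the loss at one point, the true parameters. If at every intermediate sample size this Hessian exceeds a fraction of the damped Fisher information with high probability, then the posterior obeys a global Brascamp--Lieb inequality up to a small error, and annealed minibatch natural gradient Langevin dynamics samples it in polynomial time. As a consequence, the posterior of a two-layer network with fixed readouts can be sampled when the number of examples is proportional to the number of parameters. For deep networks with many outputs, the number of labels can come within one logarithm of the number of parameters. The choice of prior matters: under the Jeffreys prior, worst-case posterior sampling is NP-hard even for logistic regression.
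\end{abstract}

\section{Introduction}

Bayesian deep learning requires samples from posteriors which are not log-concave. Smith et al.\ \cite{smith} argued that natural gradient descent \cite{amari} is suited to this task. When the predictions of the model are correct, its stationary distribution near a local minimum approaches a posterior. They also proposed a corrected update, whose stationary distribution carries the Jeffreys prior. These results do not say whether the stationary distribution is ever reached. A local analysis appears to tell us nothing about other basins, or about the barriers between them.

We show that, for a well-specified model, a local analysis can decide the global question. Suppose the true parameters $\omega^*\in\R^p$ are drawn from the prior $\mathcal N(0,I)$, and the labels are drawn from the model. Let $U_k$ be the negative log posterior after $k$ observations, let $F_k$ be their summed Fisher information, and let $A_k=I+F_k$ be the damped Fisher metric. Apart from mild growth bounds, we assume only that for some $\rho>0$,
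\begin{equation}
\nabla^2U_k(\omega^*)\succeq\rho\,A_k(\omega^*)\quad\text{with high probability, for each }k.\label{eq:cond}
\end{equation}
Given $\omega^*$, the left side has mean $A_k(\omega^*)$. Equation \ref{eq:cond} is therefore a concentration bound for a sum of independent random matrices. We do not assume that the posterior concentrates, that it is nearly Gaussian, or that a warm start is available.

The sampler starts from the prior and adds the observations one at a time. In stage $k$ it repeats the update
\begin{equation}
\Delta\omega=-\epsilon\left(A_k^{-1}\widehat{\nabla U}_k-\operatorname{div}A_k^{-1}\right)+\sqrt{2\epsilon}\,A_k^{-1/2}z,\qquad z\sim\mathcal N(0,I).\label{eq:update}
\end{equation}
Here $\widehat{\nabla U}_k$ is an unbiased minibatch gradient, and $(\operatorname{div}A^{-1})_i=\sum_j\partial_j(A^{-1})_{ij}$. This is the minibatch form of Equation 7 of \cite{smith} at unit temperature. Our results are as follows.

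\begin{itemize}
\item In any well-specified model with a rapidly mixing prior and gradually arriving data, fast relaxation \emph{within} basins at every sample size forces one basin to hold almost all of the posterior mass (Theorem 1).
\item Under Equation \ref{eq:cond}, the natural gradient diffusion has relaxation time $1/\rho$ up to a small error, whatever the dimension and conditioning. Equation \ref{eq:update} samples the posterior in total variation in polynomially many steps (Theorems 2 and 3).
\item Equation \ref{eq:cond} holds for two-layer networks with $N\le c\,\sigma^2p$ examples, where $\sigma^2$ is the noise variance. It also holds for deep networks with many outputs and of order $p/\log p$ scalar labels (Theorems 4 and 5). We know of no earlier sampling guarantee for wide nonlinear networks with $N$ proportional to $p$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the Jeffreys posterior of logistic regression on all data sets (Theorem 6). This posterior is the target of the corrected update in \cite{smith}.
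\end{itemize}

We discuss earlier work in Section 2. Section 3 proves the local-to-global principle, and Section 4 derives its hypothesis from curvature. We analyse the sampler in Section 5, apply it to neural networks in Section 6, and treat the Jeffreys prior in Section 7.

\section{Related work}

Equation \ref{eq:update} combines stochastic gradient Langevin dynamics \cite{welling} with Riemannian Langevin dynamics \cite{girolami}, as in \cite{patterson}. Adding the data gradually is also classical \cite{chopin}. The analyses of minibatch noise in \cite{ahn,mandt} are local. Polynomial-time guarantees beyond log-concavity have used asymptotic normality \cite{belloni}, or convexity on a ball which holds the posterior together with a start inside that ball \cite{nickl,altmeyer}. Cold starts can fail \cite{bandeira}. Xun et al.\ \cite{xun} anneal the noise of linear measurements, assuming the prior is log-concave globally or on a neighbourhood.

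Our global inequality is a weak Poincar\'e inequality \cite{rockner} of Brascamp--Lieb type \cite{brascamp}. Huang et al.\ \cite{huang} showed that weak Poincar\'e inequalities along a path suffice for annealing, and we use their idea in Section 5. Theorem 2 modifies the standard $L^2$ proof of the Brascamp--Lieb inequality by a Gagliardo--Nirenberg estimate. Other consequences of variable curvature appear in \cite{cattiaux}. Localisation schemes \cite{chen} also use martingales of measures, but they transfer an inequality backwards from a simpler conditioned measure. We transfer one forwards from the prior. Exchanging a posterior sample for the truth is the Nishimori identity \cite{zdeborova}.

For neural networks, Hron et al.\ \cite{hron} described the weight posterior as the width diverges. McDonald and Barron \cite{mcdonald} sample two-layer networks with fixed readouts and an $\ell_1$ prior when $p\ge C(\beta N)^2$, at inverse temperature $\beta$. They conjecture a covariance bound which would give $p\ge C\beta N$ in their model. Tiwary et al.\ \cite{tiwary} prove a Poincar\'e inequality for deep networks of width much larger than $N^3$, on a domain of large posterior mass. These works do not assume a well-specified model, as we do. The regime $N\asymp p$ has been studied with the methods of statistical physics \cite{maillard,barbier}.

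Dowty \cite{dowty} bounded the Fisher volume of logistic regression, and we use a similar bound in Section 7. Tosh and Dasgupta \cite{tosh} transferred hardness from maximum likelihood to posterior sampling. For logistic regression the likelihood is log-concave, so the hardness must come from the prior.

\section{Local mixing implies global mixing}

In this section the model is arbitrary. We draw $\omega^*\in\R^p$ from a prior $\pi_0$, observe $y_1,\dots,y_K$, and write $\pi_k$ for the posterior given $y_1,\dots,y_k$. Each $\pi_k$ has a positive continuous density and carries a continuous, complete Riemannian metric $G_k(\omega)$. Both depend measurably on $y_1,\dots,y_k$. We write $\pi(g)=\int g\,d\pi$.

A \emph{test function} is a locally Lipschitz function $g:\R^p\to[0,1]$. Its energy is
\[
E_k(g)=\left(\int\nabla g^\top G_k^{-1}\nabla g\,d\pi_k\right)^{1/2}.
\]
We say that $\pi_k$ \emph{mixes locally} with error $\eta$ if, for every test function $g$, there is a test function $\tilde g$ with
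\[
\|g-\tilde g\|_{L^2(\pi_k)}\le E_k(g)+\eta,\qquad E_k(\tilde g)\le\eta.
\]
One should think of $\tilde g$ as the average of $g$ within each basin. Local mixing places no limit on the number of basins. We say that $\pi_k$ \emph{mixes globally} with error $\eta$ if $\tilde g$ can always be taken constant. Both notions are parameterisation invariant.

\begin{theorem}
Let $R\ge1$, $\eta>0$ and $0<\gamma\le1/32$. We assume $\pi_0$ mixes globally with error $\eta$. For $1\le k\le K$, let $\Omega_k$ be an event, determined by $y_1,\dots,y_k$, on which:
\begin{enumerate}
\item[(i)] $\pi_k$ mixes locally with error $\eta$;
\item[(ii)] there is a test function $\chi$ with $E_{k-1}(\chi)\le\eta$ and $\pi_k(1-\chi)\le\eta$, such that $R^{-1}\le\pi_k/\pi_{k-1}\le R$ and $G_k\preceq RG_{k-1}$ wherever $\chi>0$.
\end{enumerate}
Then with probability at least $P(\bigcap_k\Omega_k)-62KR^2\eta/\gamma$, every $\pi_k$ mixes globally with error $\eta+\sqrt\gamma$.
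\end{theorem}

A direct comparison of successive posteriors would lose a factor of order $R$ at each step. Here the coefficient of the energy does not deteriorate, and the errors add. The proof shows that a single observation cannot create a trap, and that the mass of the existing traps is a martingale.

\begin{proof}
We may assume $62\eta<\gamma$. Let $D_k(g)=\min_\mu\pi_k(|g-\mu|)$, where the minimum is attained at any median of $g$. We measure the mass of the traps by
\[
a_k=\sup\{D_k(g):\ g\text{ a test function},\ E_k(g)<2\eta\}.
\]
By completeness and mollification we can restrict this supremum to a fixed countable family, so $a_k$ is measurable. We have $a_0\le3\eta$. If $\pi_k$ mixes locally, then every test function satisfies
\begin{equation}
D_k(g)\le E_k(g)+\eta+a_k.\label{eq:weak}
\end{equation}
In that case $\pi_k$ also mixes globally with error $\eta+\sqrt{a_k}$, since $\pi_k(|\tilde g-\mu|^2)\le D_k(\tilde g)\le a_k$ at a median $\mu$ of $\tilde g$. It therefore suffices to show that $a_k\le\gamma$ for all $k$.

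\emph{Step 1: one function covers all the traps.} Fix a posterior which mixes locally and has $a\le\gamma$, and drop its index. Choose $g_*$ with $E(g_*)<2\eta$ and $D(g_*)\ge a-\eta$. Put $h=|g_*-\mu_*|$, where $\mu_*$ is a median of $g_*$. Then $a-\eta\le\pi(h)\le a$. We claim that if $s\ge2\eta$, and $g$ is a test function with median $\mu$ and $E(g)\le s$, then
\begin{equation}
\pi\big((|g-\mu|-h)_+\big)\le19s.\label{eq:cover}
\end{equation}
The function $v=\min\{1,(g-\mu)_+/(16s)\}$ has median zero and energy at most $1/16$. Equation \ref{eq:weak} gives
\[
\pi(g-\mu\ge16s)\le\pi(v)=D(v)\le1/8.
\]
The lower tail is treated in the same way, so $\pi(|g-\mu|\ge16s)\le1/4$. Applying this to $g_*$ gives $\pi(h\ge16s)\le1/4$. Hence $u=\max\{h,|g-\mu|\}$ has a median which is at most $16s$. Since $E(u)\le2s$, Equation \ref{eq:weak} gives
\[
\pi(u)\le D(u)+16s\le a+\eta+18s.
\]
The left side of Equation \ref{eq:cover} equals $\pi(u)-\pi(h)\le2\eta+18s$, which proves the claim.

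\emph{Step 2: it also covers the traps of the next posterior.} Let $B_k$ be the event that $\Omega_1,\dots,\Omega_k$ hold and $a_0,\dots,a_k\le\gamma$. The event $B_0$ is certain. Fix $y_1,\dots,y_{k-1}$ in $B_{k-1}$, and construct $h$ for $\pi_{k-1}$. This function does not depend on $y_k$.

Suppose $\Omega_k$ holds and $E_k(g)<2\eta$. By (ii),
\[
E_{k-1}(\chi g)\le RE_k(g)+E_{k-1}(\chi)\le3R\eta.
\]
By Equation \ref{eq:cover}, there is $\mu\in[0,1]$ for which $v=(|\chi g-\mu|-h)_+$ satisfies $\pi_{k-1}(v)\le57R\eta$. Since $v\le1$, we have $|g-\mu|\le h+\chi v+2(1-\chi)$. We integrate against $\pi_k$, use (ii) again, and take the supremum over $g$, to obtain
\begin{equation}
a_k\le\pi_k(h)+59R^2\eta.\label{eq:step}
\end{equation}

\emph{Step 3: averaging over the observation.} By Bayes' rule, the average of $\pi_k$ over $y_k$ given the past is $\pi_{k-1}$. Thus $\pi_k(h)$ has conditional mean $\pi_{k-1}(h)\le a_{k-1}$. Equation \ref{eq:step} now yields
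\[
\E[a_k1_{B_k}]+\gamma\,P\big((B_{k-1}\cap\Omega_k)\setminus B_k\big)\le\E[a_k1_{B_{k-1}\cap\Omega_k}]\le\E[a_{k-1}1_{B_{k-1}}]+59R^2\eta.
\]
Summing over $k$ gives $\gamma\,P(\bigcap_k\Omega_k\setminus B_K)\le3\eta+59KR^2\eta$.
\end{proof}

\section{Convexity at typical points implies local mixing}

The Brascamp--Lieb inequality states that $\pi\propto e^{-U}$ mixes globally, with no error, if $\nabla^2U\succeq G$ everywhere. The conclusion fails if this bound holds only on most of the mass, as two distant Gaussian wells show. However, local mixing survives, with an error which does not depend on the dimension.

\begin{theorem}
We assume $U$ is smooth, $\pi\propto e^{-U}$ and $\pi(|\nabla U|^2)<\infty$. Let $G\succeq\rho I$ be a continuous metric, with $0<\rho\le1$. Suppose $\nabla^2U\succeq G-\kappa I$ for a function $\kappa\ge0$ with $\|\kappa\|_{L^2(\pi)}\le\delta$, where $0<\delta\le1$. Then $\pi$ mixes locally with error $2\sqrt\delta/\rho$.
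\end{theorem}

\begin{proof}
Let $\Lc=\Delta-\nabla U\cdot\nabla$. Norms and inner products are those of $L^2(\pi)$, with the Frobenius norm on matrices. Let $w$ be a compactly supported $C^2$ function with $|w|\le b$. Integration by parts gives Bochner's identity \cite{bgl},
\[
\|\Lc w\|^2=\|\nabla^2w\|^2+\pi(\nabla w^\top\nabla^2U\,\nabla w),
\]
as well as
\[
\pi(|\nabla w|^4)=-\pi\big(w\,(|\nabla w|^2\Lc w+2\nabla w^\top\nabla^2w\,\nabla w)\big).
\]
By Cauchy--Schwarz, the second identity implies $\pi(|\nabla w|^4)^{1/2}\le b(\|\Lc w\|+2\|\nabla^2w\|)$. Since $\pi(\kappa|\nabla w|^2)\le\delta\,\pi(|\nabla w|^4)^{1/2}$, we find
\begin{align}
\pi(\nabla w^\top G\nabla w)&\le\|\Lc w\|^2-\|\nabla^2w\|^2+\delta b\,(\|\Lc w\|+2\|\nabla^2w\|)\nonumber\\
&\le(\|\Lc w\|+\delta b)^2.\label{eq:bochner}
\end{align}

Let $g$ be a test function. We may assume $E(g)<\infty$. Set $\lambda=\sqrt\delta$, $u=(\lambda-\Lc)^{-1}g$ and $\tilde g=\lambda u$. The resolvent is Markov, so $0\le\tilde g\le1$. Moreover $\nabla u\in L^2(\pi)$, $-\Lc u=g-\tilde g$, and $u\in C^2$ by elliptic regularity.

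Take a smooth, compactly supported $\zeta:\R^p\to[0,1]$ which equals one near the origin, and let $w_j(\omega)=\zeta(\omega/j)u(\omega)$. Then $|w_j|\le1/\lambda$, and $\Lc w_j\to\Lc u$ in $L^2(\pi)$ because $\nabla U\in L^2(\pi)$. By Equation \ref{eq:bochner},
\[
\langle g,-\Lc w_j\rangle=\pi(\nabla g\cdot\nabla w_j)\le E(g)\,(\|\Lc w_j\|+\sqrt\delta).
\]
Put $e=\|g-\tilde g\|\le1$, and note that $\langle\tilde g,g-\tilde g\rangle=\lambda\|\nabla u\|^2\ge0$. Letting $j\to\infty$ gives
\[
e^2\le\langle g,g-\tilde g\rangle\le E(g)(e+\sqrt\delta),
\]
and so $e\le E(g)+\sqrt\delta$. Equation \ref{eq:bochner} and Fatou's lemma also give $\pi(\nabla\tilde g^\top G\nabla\tilde g)^{1/2}\le\lambda(e+\sqrt\delta)\le2\sqrt\delta$. Since $G^{-1}\preceq G/\rho^2$, we conclude that $E(\tilde g)\le2\sqrt\delta/\rho$.
\end{proof}

\section{Posterior sampling with minibatch natural gradients}

We now take the prior $\mathcal N(0,I_p)$, and a model with smooth outputs $f_i(\omega)\in\R^m$ on $N$ fixed inputs. In classification, the labels are drawn independently from $\operatorname{softmax}(f_i(\omega^*))$. Each label is one observation, so $K=N$.

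In regression the labels are independent with law $\mathcal N(f_i(\omega^*),\sigma^2I)$. Here the sampler splits each label $y$ into $M$ weaker observations $y+\sigma\sqrt M(z_j-\bar z)$, where $z_1,\dots,z_M$ are fresh standard Gaussians with average $\bar z$. Given $\omega^*$, these observations are independent with law $\mathcal N(f_i(\omega^*),M\sigma^2I)$. We have $K=NM$, and the final posterior $\pi_K$ is unchanged.

In both cases,
\begin{equation}
\nabla^2U_k=A_k-\Xi_k,\qquad\Xi_k=\sum_{i=1}^N\xi_i\cdot\nabla^2f_i,\label{eq:hess}
\end{equation}
where $\xi_i\in\R^m$ is the derivative, with respect to $f_i$, of the log likelihood of the first $k$ observations. At $\omega=\omega^*$ the $\xi_i$ are independent and centred given $\omega^*$. In classification their entries lie in $[-1,1]$. In regression $\xi_i\sim\mathcal N(0,\nu_i\sigma^{-2}I)$, where $\nu_i\in[0,1]$ is the fraction of label $i$ seen so far.

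The sampler draws $\omega$ from the prior, and applies Equation \ref{eq:update} $\tau/\epsilon$ times for each $k=1,\dots,K$. The batch size is arbitrary. To simplify the discretisation, we evaluate the coefficients at the projection of $\omega$ onto the ball $|\omega|\le r$, and we add $\mathcal N(0,\sqrt\epsilon I)$ noise to the last iterate.

\begin{theorem}
For each $q\ge1$ there are constants $C_0$ and $S_0$ with the following property. Let $0<\rho\le1$, let $S\ge\max\{S_0,p,N,m,\sigma,1/\sigma,1/\rho\}$, and put $t=C_0\log S$. We assume:
\begin{enumerate}
\item[(a)] for each $k$, $\nabla^2U_k(\omega^*)\succeq\rho A_k(\omega^*)$ with probability at least $1-e^{-t}$;
\item[(b)] each $f_i$ and its first three derivatives have norm at most $(S+|\omega|)^q$;
\item[(c)] in classification, there are fixed vectors $\bar f_i$ such that $\max_i\|f_i(\omega^*)-\bar f_i\|_\infty\le q\sqrt t$ with probability at least $1-e^{-t}$.
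\end{enumerate}
Then with probability at least $1-1/S$ over the labels, every test function satisfies
\begin{equation}
\operatorname{Var}_{\pi_K}(g)^{1/2}\le\left(\frac1\rho\int\nabla g^\top(I+F_K)^{-1}\nabla g\,d\pi_K\right)^{1/2}+\frac1S.\label{eq:bl}
\end{equation}
Moreover, for $\tau=t/\rho$ and suitable $M,r,1/\epsilon\le S^{O(1)}$, the total variation distance between the output of the sampler and $\pi_K$ is at most $1/S$ on average over the labels. The number of updates is $S^{O(1)}$, with an exponent depending only on $q$.
\end{theorem}

\begin{proof}
Below, $Q$ denotes a power of $S$ which may change from line to line. Its exponent depends on $q$, but not on $C_0$. We choose $C_0$ large at the end, and then choose $S_0$ so that $t\le S$ and $2e^{4(q\sqrt t+1)}\le S$. We apply Theorem 1 with $G_k=\rho A_k$. The prior mixes globally by the Gaussian Poincar\'e inequality. We will repeatedly use that a draw from $\pi_k$ has the same joint law with $y_1,\dots,y_k$ as $\omega^*$.

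\emph{Condition (i).} Let $\kappa_k$ be the positive part of the top eigenvalue of $\rho A_k-\nabla^2U_k$. By Equation \ref{eq:hess}, $\kappa_k\le\|\Xi_k\|_{\rm op}$, so $\E\kappa_k(\omega^*)^4\le Q$ by (b). By (a) and Cauchy--Schwarz,
\[
\E\,\pi_k(\kappa_k^2)=\E\,\kappa_k(\omega^*)^2\le Qe^{-t/2}.
\]
Except with probability $Qe^{-t/4}$, we therefore have $\pi_k(\kappa_k^2)\le e^{-t/4}$ for all $k$. Theorem 2 then gives local mixing with error $Qe^{-t/16}$.

\emph{Condition (ii).} Let $[x]$ denote $x$ clipped to $[0,1]$. In regression we take $\chi=[S+1-|\omega|]$. In classification we multiply this by $[q\sqrt t+1-\max_i\|f_i-\bar f_i\|_\infty]$. Then $|\nabla\chi|\le Q\,1_{\chi<1}$ almost everywhere, and $\E\,\pi_k(\chi<1)=\pi_0(\chi<1)\le2e^{-t}$. Except with probability $Qe^{-t/4}$, we have $\pi_k(\chi<1)\le e^{-t/4}$, and hence $E_k(\chi)\le Qe^{-t/8}$, for all $k$. On $\{\chi>0\}$ we have $A_k\preceq QI\preceq QA_{k-1}$.

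Next we bound the oscillation on $\{\chi>0\}$ of the log likelihood of one observation. In classification it is at most $4(q\sqrt t+1)$, since the cross entropy is $2$-Lipschitz in the sup norm of the outputs. In regression, $|f_i|\le b=(2S+1)^q$ on this set. Except with probability $Qe^{-t}$, all observations have norm at most $b+\sigma\sqrt MS$. The oscillation is then at most $(3b^2+2b\sigma\sqrt MS)/(M\sigma^2)$, which is below one for $M=\lceil16b^2S^4\rceil$. Both $\pi_{k-1}$ and $\pi_k$ give $\{\chi>0\}$ mass at least $1/2$. It follows that $S^{-1}\le\pi_k/\pi_{k-1}\le S$ on this set.

\emph{Global mixing.} Theorem 1 now applies with $R=Q$, $\eta=Qe^{-t/16}$ and $\gamma=e^{-t/32}$. Except with probability $Qe^{-t/32}$, all the bounds above hold and every $\pi_k$ mixes globally with error $\eta'=2e^{-t/64}$. We call such data \emph{good}. This proves Equation \ref{eq:bl}.

\emph{Annealing.} Fix good data, and consider the diffusion
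\begin{equation}
d\omega=\big(-A_k^{-1}\nabla U_k+\operatorname{div}A_k^{-1}\big)\,ds+\sqrt2\,A_k^{-1/2}dW_s.\label{eq:sde}
\end{equation}
It is reversible for $\pi_k$, with Dirichlet form $\rho E_k(g)^2$. It does not explode, because the metric is complete and $\pi_k$ is finite. Let $P_s$ be its semigroup. For a test function $g$, let $V(s)$ be the standard deviation of $P_sg$ under $\pi_k$. Global mixing gives $(V^2)'\le-2\rho(V-\eta')_+^2$, and so $V'\le-\rho(V-2\eta')$ while $V>0$. Hence $V(\tau)\le e^{-t}+2\eta'\le3\eta'$.

We take $g=\chi\pi_{k-1}/(R\pi_k)$, so that $\pi_{k-1}=Rg\,\pi_k+(1-\chi)\pi_{k-1}$. By reversibility,
\[
\|\pi_{k-1}P_\tau-\pi_k\|_{\rm TV}\le3R\eta'+\pi_{k-1}(1-\chi).
\]
Markov kernels contract total variation, so these errors add. At the end of each stage $k$, the law of the annealed diffusion is within $Qe^{-t/64}$ of $\pi_k$.

In the appendix we show that replacing the diffusion by the sampler adds at most $Q/r+Qe^{-t/64}+(Sr)^{O(1)}\epsilon^{1/4}$ to the mean error. We complete the proof by choosing $C_0$, then $r$, then $\epsilon$.
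\end{proof}

Since $A_k\succeq I$, the inequalities above remain true when $A_k^{-1}$ is replaced by $I$. The same proof therefore covers unpreconditioned stochastic gradient Langevin dynamics. Equation \ref{eq:bl} is the stronger statement. It shows that slowing the stiff directions by the Fisher metric keeps the relaxation time at most $1/\rho$.

\section{Neural networks near interpolation}

By Equation \ref{eq:hess}, assumption (a) holds with $\rho=1/2$ whenever $\|\Xi_k(\omega^*)\|_{\rm op}\le1/2$. The weights $\omega^*$ are independent Gaussians, so we need only study a network at random initialisation. Throughout, $S$ and $t$ are as in Theorem 3, and we use standard concentration and net arguments \cite{vershynin}.

\subsection{Two-layer networks}

Let $f(x)=n^{-1/2}\sum_{j=1}^n\alpha_j\phi(w_j\cdot x)$, with fixed readouts $|\alpha_j|\le1$ and weights $w_j\in\R^d$, so that $p=nd$. The inputs are independent and uniform on the unit sphere. We allow regression, or binary labels with logit $f(x)$, in which case we put $\sigma=1$.

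\begin{theorem}
We assume $\phi$ is smooth and $\phi'',\phi'''$ are bounded. For binary labels we also assume $\phi'$ is bounded. There is a constant $c>0$, depending only on $\phi$, such that if
\[
N\le c\,\sigma^2p\qquad\text{and}\qquad\log S\le c\min\{d,\sigma^2n\},
\]
then with probability at least $1-1/S$ over the inputs, the conclusions of Theorem 3 hold with $\rho=1/2$.
\end{theorem}

\begin{proof}
Assumption (b) is immediate. If $\phi'$ is bounded then $f_i$ is $\|\phi'\|_\infty$-Lipschitz in $\omega$, and (c) follows from Gaussian concentration. In both cases $q$ depends only on $\phi$.

For (a), fix $k$ and condition on $\omega^*$. The matrix $\Xi_k$ is block diagonal, with blocks
\[
\frac{\alpha_j}{\sqrt n}\sum_{i=1}^N\xi_i\,\phi''(w_j\cdot x_i)\,x_ix_i^\top.
\]
We replace $\xi_i$ by zero when $\sigma|\xi_i|>4\sqrt t$. Except with probability $2Ne^{-8t}$, this changes nothing. It preserves $\E[\xi_i\mid x_i]=0$, because $\xi_i$ is symmetric in regression and is never truncated for binary labels.

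For a unit vector $u$, the variables $Z_i=\sigma\xi_i\phi''(w_j\cdot x_i)(u\cdot x_i)^2$ are independent and centred. Since $\E(u\cdot x_i)^{2l}\le l!\,(2/d)^l$, they satisfy $\E|Z_i|^l\le(4\sqrt t)^{l-2}\,l!\,(C/d)^l$ for all $l\ge2$. By Bernstein's inequality, except with probability $2e^{-D}$,
\[
\Big|\sum_iZ_i\Big|\le C\big(\sqrt{ND}+\sqrt t\,D\big)/d.
\]
We take $D=3d+4t$, which is at most $4d$ when $c$ is small. A union bound over the $n$ blocks and a $1/4$-net of $9^d$ unit vectors gives
\[
\|\Xi_k\|_{\rm op}\le\frac C\sigma\left(\sqrt{\frac N{nd}}+\sqrt{\frac tn}\right)\le\frac12,
\]
except with probability $e^{-3t}$ over the inputs, weights and labels. By Markov's inequality, the inputs for which (a) fails have probability at most $Ke^{-2t}\le1/S$.
\end{proof}

When $n\asymp d$ and $\sigma$ is fixed, Theorem 4 covers $N\asymp d^2$ examples. This is the regime of \cite{maillard,barbier}, and both quadratic and tanh activations are allowed. Posterior samples yield Bayes-optimal predictions, so there is no computational gap when $N/p$ is a small constant. Barbier et al.\ \cite{barbier} argue that at larger constant ratios the posterior specialises to the true weights, and that for many targets reaching this state takes exponential time. If so, the order $N\asymp p$ cannot be improved.

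\subsection{Deep networks}

Let $h^0=x$, and for $l=1,\dots,L$ let $z^l=W_lh^{l-1}\in\R^n$ and $h^l=\phi(z^l)/\sqrt n$. The output is $f=W_{L+1}h^L\in\R^m$. We sample all the layers, and consider regression with $\sigma\le1$.

\begin{theorem}
We assume $\phi$ is smooth, odd and nonzero, with its first three derivatives bounded. The inputs are unit vectors, forming a matrix of operator norm at most $B$. There is a constant $C$, depending only on $\phi$, $L$ and $B$, such that if
\[
\sigma^2n\ge C\big(N+(m+\log S)\log S\big),
\]
then the conclusions of Theorem 3 hold with $\rho=1/2$.
\end{theorem}

For example, fix $\sigma$ and take $S$ polynomial in $n$. We may then use $N\asymp n$ random inputs in dimension $n$, with $m\asymp n/\log n$ outputs. This gives $Nm\asymp p/\log p$ scalar labels.

\begin{proof}
Assumption (b) follows from the chain rule. Fix $k$, and note that $N$, $m$ and $t$ are at most a small multiple of $n$. All the bounds below hold together, except with probability $e^{-t}$.

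\emph{Forward pass.} We have $\|W_l\|_{\rm op}\le C\sqrt n$ for $l\ge2$. Given the previous layer, the entries of $z_i^l$ are independent Gaussians. By induction, $C^{-1}\le|h_i^l|\le C$ and $\|h_i^l\|_\infty\le C\sqrt{t/n}$ for $l\ge1$.

Let $H^l$ be the matrix with columns $h_i^l$. For a unit vector $u$, the map $w\mapsto\sum_iu_i\phi(w\cdot h_i^{l-1})$ is odd and $C\|H^{l-1}\|_{\rm op}$-Lipschitz. Given the previous layer, the rows of $\sqrt nH^l$ are therefore independent, centred and sub-Gaussian. A net argument and induction give $\|H^l\|_{\rm op}\le C$.

\emph{Backward pass.} Define $b_i^{L+1}=\xi_i$, $\beta_i^l=W_{l+1}^\top b_i^{l+1}/\sqrt n$ and $b_i^l=\phi'(z_i^l)\odot\beta_i^l$. Given the weights, $b_i^l$ is the image of $\xi_i$ under a linear map of norm at most $C$. Thus $|b_i^l|\le C\sqrt{m+t}/\sigma$. For a unit vector $u$, the sum $\sum_iu_ib_i^l$ is Gaussian, and its covariance has norm at most $C/\sigma^2$ and trace at most $Cm/\sigma^2$. A net over $u$ shows that the matrix $\mathbf B^l$ with columns $b_i^l$ satisfies
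\[
\|\mathbf B^l\|_{\rm op}\le C\sqrt{N+m+t}/\sigma.
\]
Now let $e=h_i^l/|h_i^l|$, and write $W_{l+1}=ge^\top+W^\perp$ with $g=W_{l+1}e$. Given the lower layers, $b_i^{l+1}$ is independent of $W^\perp$. Each entry of $(W^\perp)^\top b_i^{l+1}$ is therefore conditionally Gaussian, with variance at most $|b_i^{l+1}|^2$. The remaining term $(g\cdot b_i^{l+1})e$ has entries at most $C\sqrt t\,|b_i^{l+1}|$. Hence
\[
\|\beta_i^l\|_\infty\le\frac C\sigma\sqrt{\frac{t(m+t)}n}.
\]

\emph{The Hessian.} Let dots denote derivatives along a unit direction $V=(V_1,\dots,V_{L+1})$. We have $\dot z^l=V_lh^{l-1}+W_l\dot h^{l-1}$ and $\dot h^l=\phi'(z^l)\odot\dot z^l/\sqrt n$. By induction, $\sum_i|\dot z_i^l|^2\le C$ and $\sum_i|\dot h_i^l|^2\le C/n$. Differentiating again gives
\[
\Xi_k[V,V]=2\sum_{l=2}^{L+1}\sum_ib_i^l\cdot V_l\dot h_i^{l-1}+\sum_{l=1}^L\sum_i\beta_i^l\cdot\big(\phi''(z_i^l)\odot\dot z_i^l\odot\dot z_i^l\big).
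\]
The first sum is at most $C\max_l\|\mathbf B^l\|_{\rm op}/\sqrt n$ in absolute value, and the second is at most $C\max_{i,l}\|\beta_i^l\|_\infty$. Our assumption on $n$ gives $\|\Xi_k\|_{\rm op}\le1/2$.
\end{proof}

\section{The Jeffreys prior and NP-hardness}

So far we have used the Fisher information only as a metric. The corrected update of \cite{smith} also uses it as a prior, and targets the likelihood multiplied by $(\det F)^{1/2}$. Consider logistic regression, with $\varsigma(z)=1/(1+e^{-z})$, $w=\varsigma(1-\varsigma)$ and $F(\omega)=\sum_iw(x_i\cdot\omega)x_ix_i^\top$. Under a Gaussian prior, the posterior is strongly log-concave for every data set. Under the Jeffreys prior it can encode MAX-CUT.

\begin{theorem}
Consider logistic regression on $N$ inputs which span $\R^p$ and have integer entries in $[-N,N]$. Suppose a randomised polynomial-time algorithm samples the signs of the coordinates of $\omega$ under the Jeffreys posterior, within total variation $0.99$, for every such data set. Then $\mathrm{NP}=\mathrm{RP}$.
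\end{theorem}

\begin{proof}
Take a graph with $n$ vertices and at most $n$ edges, where $n$ is large. We can arrange this by adding isolated vertices. All labels will equal one. We start with coordinates $u=(u_0,\dots,u_n)$. A \emph{gadget} for a linear form $\ell\cdot u$ consists of a new coordinate $z$ and two examples, with logits $z$ and $z+\ell\cdot u$. Define
\[
J(\Delta)=\int\varsigma(z)\varsigma(z+\Delta)\sqrt{w(z)+w(z+\Delta)}\,dz,\qquad h=\log(2J/\pi).
\]
The function $h$ is even and $\frac32$-Lipschitz. Changing variables to $\varsigma(z)$ gives $\int\sqrt w=\pi$, $\int\varsigma\sqrt w=\pi/2$ and $\int\varsigma^2\sqrt w=3\pi/8$. Hence $h(0)=\log(3\sqrt2/4)>0$.

For $\Delta\ge0$ we have $\varsigma(z)\sqrt{w(z+\Delta)}\le e^{-\Delta/2}\sqrt{w(z)}$ and $\varsigma(z)(1-\varsigma(z+\Delta))\le e^{-\Delta}$. These bounds give $|J(\Delta)-\pi/2|\le\pi e^{-\Delta/2}$. Thus $|h(\Delta)|\le Ce^{-|\Delta|/2}$, and $h$ attains a maximum $h_*>0$ at some point $\Delta_*$. A gadget therefore rewards $\ell\cdot u$ for being near zero.

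\emph{The data set.} We include one example with logit $u_j$ for each $0\le j\le n$, and $n^7$ further examples with logit $u_0$. For each vertex $j$ we add $n^5$ gadgets for each of the two forms $n^4(u_j\pm u_0)$. For each edge $ij$ we add $n^3$ gadgets for $n(u_i+u_j)$. Then $N=\Theta(n^7)$. Let
\[
\Psi(u)=n^4\log\varsigma(u_0)+n^2\sum_{j=1}^n\sum_\pm h\big(n^4(u_j\pm u_0)\big)+\sum_{\text{edges }ij}h\big(n(u_i+u_j)\big).
\]

\emph{The marginal of $u$.} We eliminate the gadget coordinates from $F$ by a Schur complement. A gadget whose examples have weights $w_1,w_2$ contributes a factor $w_1+w_2$ to $\det F$. It adds $\frac{w_1w_2}{w_1+w_2}\ell\ell^\top$ to the complement, and this coefficient is at most $\min\{w_1,w_2\}\le e^{-|\ell\cdot u|/2}$. The complement therefore lies between $\operatorname{diag}(w(u_j))$ and
\[
\bar F(u)=\sum_\ell e^{-|\ell\cdot u|/2}\ell\ell^\top,
\]
where $\ell$ runs over the gadget forms and the other inputs, with multiplicity. After integrating out the gadget coordinates, the posterior density of $u$ is proportional to a function which lies between
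\[
e^{n^3\Psi(u)}\prod_{j=0}^n\varsigma(u_j)\sqrt{w(u_j)}\qquad\text{and}\qquad e^{n^3\Psi(u)}\sqrt{\det\bar F(u)}.
\]
By Cauchy--Binet, $\sqrt{\det\bar F}\le\sum_T|\det T|\prod_{\ell\in T}e^{-|\ell\cdot u|/4}$, where $T$ runs over choices of $n+1$ forms. Each nonzero term integrates to $8^{n+1}$, so $\int\sqrt{\det\bar F}\,du\le(8N)^{n+1}$.

\emph{The maxima of $\Psi$.} Let $\Psi_*=n^3h_*+h(0)\,\mathrm{MAXCUT}$. If $u_0\le1$, then $\Psi\le-cn^4$. If $u_0>1$, then for each $j$ one of $|u_j\pm u_0|$ exceeds one, so each vertex contributes at most $n^2h_*+o(1/n)$. A vertex with $\big||u_j|-u_0\big|>n^{-3}$ contributes only $o(1)$. The edges cannot make up this loss, since they contribute at most $nh_*$. If there is no such vertex, each edge cut by the signs of $u$ contributes $h(0)+O(n^{-2})$, and every other edge contributes $O(e^{-n/2})$. In all cases, $\Psi\le\Psi_*-h(0)+o(1)$ unless the signs of $u_1,\dots,u_n$ form a maximum cut.

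Conversely, take $u_0=n$ and $u_j=\pm n+\Delta_*n^{-4}$, with the signs of a maximum cut. The function $\Psi$ is $O(n^7)$-Lipschitz in the sup norm, so $\Psi\ge\Psi_*-o(1)$ on a cube of side $n^{-8}$ around this point. This cube has unnormalised mass at least $\exp(n^3\Psi_*-o(n^3))$.

The posterior probability of missing a maximum cut is therefore at most $\exp(-n^3(h(0)-o(1)))$. The algorithm finds a maximum cut with probability at least $0.01-o(1)$, which places MAX-CUT in RP.
\end{proof}

These data are linearly separable, so there are true parameters which generate the labels with probability arbitrarily close to one. Unlike Theorem 3, however, Theorem 6 is a worst-case statement.

\section{Conclusions}

In a well-specified Bayesian model, data which arrive gradually cannot split the posterior unless local relaxation first slows down. Convexity of the loss at the true parameters prevents this slowing down. One matrix concentration bound therefore certifies that natural gradient Langevin dynamics samples the whole posterior, and this bound holds for two-layer networks with sample size proportional to the number of parameters. Using the Fisher information as a prior, by contrast, can make a log-concave problem NP-hard.

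Our positive results require labels drawn from the model, smooth activations and injected Gaussian noise. We do not claim that minibatch noise alone is sufficient, and we have not optimised the polynomial running time. The best constant in Theorem 4 remains open, as does its extension to Gaussian readouts and to deep networks with a single output.

\section*{Appendix}

We complete the proof of Theorem 3. Write $v_k$ for the drift in Equation \ref{eq:sde}, and let $\Sigma_k=\sqrt2A_k^{-1/2}$.

\emph{Projection.} If the diffusion in stage $k$ starts from $\pi_k$, then stationarity and Doob's inequality give
\[
\E\sup_{s\le\tau}|\omega_s|\le\pi_k(|\omega|)+\tau\,\pi_k(|v_k|)+2\sqrt{2p\tau}.
\]
Exchanging the posterior sample for $\omega^*$ and using (b), we see that the right side has mean at most $Q$ over the data. For good data, the law at the start of stage $k$ is bounded by $R\pi_k$ plus a measure of mass $Qe^{-t/64}$. The probability that the data are good and the annealed diffusion ever leaves the ball of radius $r$ is therefore at most $Q/r+Qe^{-t/64}$. At this cost we may evaluate its coefficients at the projection onto the ball, as the sampler does.

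\emph{Smoothing over a short block.} Fix good data. By (b), there is $\Lambda=(Sr)^{O(1)}$ such that the projected coefficients and all minibatch drifts are bounded by $\Lambda$ and are $\Lambda$-Lipschitz, while $\Sigma_k\succeq I/\Lambda$. Here we use the Frobenius norm, in which $A\mapsto A^{-1/2}$ is Lipschitz on $A\succeq I$. We divide each stage into blocks of equal length $s_0\in[\Lambda^{-2}/2,\Lambda^{-2}]$, and choose $\epsilon$ to divide $s_0$.

For smooth coefficients, the Bismut--Elworthy--Li formula \cite{elworthy} states that for bounded $\psi$ and a unit vector $e$,
\[
\partial_e\,\E\psi(\omega_{s_0})=\frac1{s_0}\,\E\left[\psi(\omega_{s_0})\int_0^{s_0}\big(\Sigma_k(\omega_s)^{-1}\partial_e\omega_s\big)\cdot dW_s\right],
\]
where $\partial_e$ acts on the starting point. Gronwall's inequality gives $\E|\partial_e\omega_s|^2\le e^{(2\Lambda+\Lambda^2)s}\le e^3$. Hence one block of the diffusion maps any $\psi$ with $|\psi|\le1$ to a $C\Lambda^2$-Lipschitz function. Mollifying the coefficients preserves all the bounds, so the conclusion extends to our Lipschitz coefficients.

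\emph{Discretisation.} Run the sampler and the projected diffusion over one block, from the same point and with the same Brownian motion. The accumulated minibatch error is a martingale with second moment at most $4\Lambda^2\epsilon s_0$. Freezing the coefficients over a step changes them by at most $C\Lambda^4\epsilon$ in mean square. Since $\Lambda^2s_0\le1$, Gronwall's inequality bounds the mean distance at the end of the block by $\Lambda^{O(1)}\sqrt\epsilon$.

We now replace diffusion blocks by sampler blocks one at a time, starting from the first. Let $\psi$ be $1$-Lipschitz with $|\psi|\le1$. At each replacement, the remaining diffusion blocks map $\psi$ to a $C\Lambda^2$-Lipschitz function. Summing over the $K\tau/s_0$ blocks, the final expectations of $\psi$ differ by at most $(Sr)^{O(1)}\sqrt\epsilon$.

\emph{Total variation.} Convolution with $\mathcal N(0,\sqrt\epsilon I)$ maps any function bounded by one to an $\epsilon^{-1/4}$-Lipschitz function. After this noise is added to both, the laws of the sampler and the projected diffusion are within $(Sr)^{O(1)}\epsilon^{1/4}$ in total variation. Finally, adding the same noise to $\pi_K$ moves it by at most $\epsilon^{1/4}\sqrt p\,\pi_K(|\nabla U_K|)$, which has mean at most $Q\epsilon^{1/4}$. Together these estimates give the bound used in Section 5.

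\end{document}
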